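# A Short Proof of Straggler Tolerance for Multiplexed Sequential Gradient Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential gradient coding, a master and $n$ workers compute a stream of gradients, each of which is due $T$ rounds after it is started. The main result of Krishnan, Ebrahimi and Khisti (2023) is that their multiplexed scheme, M-SGC, meets every deadline under both a bursty and an arbitrary straggler model, at a normalized load of at most $2/n$. Their proof has four cases and follows failed computations through their reattempts. We give a short proof for the same scheme, with the same load, delay and range of parameters. It rests on one observation: whether a responding worker returns an uncoded or a coded result for a job depends only on how many times it has responded since that job began. The proof is self-contained, and it also covers straggler patterns that belong to neither model.

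## 1 Introduction

Suppose that a master needs gradients $g(1),\ldots,g(J)$ and shares the work among $n$ workers, some of which fail to respond in each round. Such workers are called stragglers. Gradient Coding (GC), due to Tandon et al. (2017), withstands $s$ stragglers per round by having each data point processed $s+1$ times. Krishnan et al. (2023) show that far less redundancy is needed if a gradient may be finished a few rounds late and no worker straggles for too long. Their Multiplexed-Sequential Gradient Coding (M-SGC) scheme protects most of the data by reattempts and only the remainder by GC.

The two mechanisms compete for time, since a reattempt displaces a coded computation. A coded result can therefore be missing even when its worker responds. The original analysis handles this interaction separately for each part of the data and each straggler model. This raises a question: *can one verify the scheme without tracking which computations fail and when they are repeated?* We show that it is enough to count each worker's responses.

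### 1.1 Summary of contributions

- We prove the straggler tolerance of M-SGC (Krishnan et al., 2023, Prop. 3.2) in three short paragraphs (Sec. 4). A single observation describes what the algorithm delivers on every straggler pattern. The coded data is then handled in one step, for all groups and both models.
- We replace the original classification of burst shapes by a pairing of rounds. The pairing also covers interrupted bursts, which the model permits (Remark 4.1).
- The proof uses only two properties of the straggler pattern. Together they define a class that is in general strictly larger than the union of the two models (Remark 4.2).

### 1.2 Related work

The setting, the M-SGC scheme and the result proved here are those of Krishnan et al. (2023). Their Appendix E contains the only earlier proof that we know of. Like them, we decode the uncoded and coded parts separately, and obtain the coded part from workers that respond throughout a window. Our contribution is the simpler verification. Their other scheme, SR-SGC, is not treated here.

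Coding across rounds was studied earlier for matrix multiplication (Krishnan et al., 2020) and for gradients under communication failures (Krishnan et al., 2021). More recently, Su and Li (2026) spread GC over several rounds by reusing stale partial gradients, which gives approximate recovery.

We borrow two elementary arguments and prove both in full. The gradient code in Sec. 3.1 is the simplest case of the construction of Ye and Abbe (2018); see also Halbawi et al. (2018). The pairing in Sec. 4 is the one used for intersecting arcs in the cycle proof of the Erdős–Ko–Rado theorem (Katona, 1972).

## 2 Sequential gradient coding setting

Write $[a:b]$ for the set of integers from $a$ to $b$, and $[a:b]^*$ for the set of their residues modulo $n$. The workers are numbered $0,\ldots,n-1$. For $t\in[1:J]$, *job-$t$* is the computation of $g(t)$.

*Data placement*: A data set of $d$ points is split into chunks $\mathbf D_0,\mathbf D_1,\ldots$, and each worker stores some of them. Chunk $\mathbf D_l$ contributes a partial gradient $g_l(t)$ to job-$t$, and $g(t)=\sum_l g_l(t)$. As in the original paper, $d$ is taken so that the chunk sizes below are integers.

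*Encoding*: There are $J+T$ rounds, and job-$t$ may be worked on from round-$t$ onwards. In each round the master, knowing which results have arrived so far, assigns each worker some partial gradients on its stored chunks. A non-straggler returns a prescribed function of them. A straggler returns nothing, and its work in that round is discarded.

*Decoding*: A scheme *tolerates* a straggler pattern with delay $T$ if the master can compute every $g(t)$ by the end of round-$(t+T)$.

*Normalized load*: A scheme has load $L$ if each worker is assigned at most $Ld$ data points per round, counted once for each job on which they are used.

### 2.1 Straggler models

*$(B,W,\lambda)$-bursty model*: Within any $W$ consecutive rounds, at most $\lambda$ distinct workers straggle, and any two straggling rounds of one worker are at most $B-1$ apart. The second condition says that

$$\text{no two straggling rounds of one worker are at a distance in }[B:W-1].\tag{1}$$

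*$(N,W',\lambda')$-arbitrary model*: Within any $W'$ consecutive rounds, at most $\lambda'$ distinct workers straggle, and each does so at most $N$ times.

## 3 The sequential gradient coding scheme

### 3.1 Preliminaries: Gradient coding

Let $0\le\lambda<n$. In an $(n,\lambda)$-GC scheme for vectors $g_0,\ldots,g_{n-1}$, worker-$i$ returns

$$\ell_i=\sum_{l\in[i:i+\lambda]^*}\alpha_{i,l}\,g_l,$$

and any $n-\lambda$ of these results determine $\sum_l g_l$. Any coefficients with this property may be used below.

To see that they exist, let $p_l(x)=\prod_i(x-i)$, where the product runs over the $n-\lambda-1$ workers $i$ with $l\notin[i:i+\lambda]^*$. Put $\alpha_{i,l}=p_l(i)$. Then $\ell_i$ is the value at $x=i$ of $\sum_l p_l(x)g_l$. This polynomial has degree less than $n-\lambda$, so any $n-\lambda$ values determine it. Its coefficient of $x^{n-\lambda-1}$ is $\sum_l g_l$.

### 3.2 Multiplexed-sequential gradient coding (M-SGC) scheme

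We recall the scheme of Krishnan et al. (2023), beginning with an example. The parameters satisfy $0\le\lambda\le n$ and $0<B<W$. Put

$$k\triangleq W-1,\qquad T\triangleq k+B-1=W-2+B.$$

For $j\in[0:T]$, we call round-$(t+j)$ *slot-$j$* of job-$t$. Each worker is given one *mini-task* for the job in each of these $k+B$ slots.

#### 3.2.1 Example

Take $n=4$, $B=2$, $W=3$ and $\lambda=2$, so that $k=2$. We follow one job and omit its index. Worker-$i$ alone is responsible for $g_{2i}$ and $g_{2i+1}$. The rest of the data forms two groups, each protected by $(4,2)$-GC. Their coded results $\ell_{i,2}$ and $\ell_{i,3}$ are scheduled for slots 2 and 3, but reattempts take priority.

The table shows what arrives under one bursty pattern, with $\times$ marking a straggler.

| | slot-0 | slot-1 | slot-2 | slot-3 |
|---|---|---|---|---|
| worker-0 | $\times$ | $g_1$ | $g_0$ | $\ell_{0,3}$ |
| worker-1 | $g_2$ | $\times$ | $\times$ | $g_3$ |
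| worker-2 | $g_4$ | $g_5$ | $\ell_{2,2}$ | $\times$ |
| worker-3 | $g_6$ | $g_7$ | $\ell_{3,2}$ | $\ell_{3,3}$ |

The master receives $g_0,\ldots,g_7$ and two coded results per group, which suffices. In every row, the first two responses are uncoded and all later ones are coded, wherever the failures fall. Our proof is built on this feature.

#### 3.2.2 General scheme

*Data placement*: Define

$$c\triangleq\frac{\lambda+1}{n\,(B+k(\lambda+1))}\quad\text{if }\lambda<n,\qquad\qquad c\triangleq\frac1{nk}\quad\text{if }\lambda=n.$$

Worker-$i$ is the only holder of the $k$ chunks $\mathbf D_{ik},\ldots,\mathbf D_{ik+k-1}$, each of size $cd$. We call $g_{ik}(t),\ldots,g_{ik+k-1}(t)$ its *private results* for job-$t$. If $\lambda=n$, these chunks exhaust the data.

If $\lambda<n$, the remaining data forms $B$ groups, which we index by the slots $j\in[k:T]$. Group-$j$ consists of $\mathbf D_{jn},\ldots,\mathbf D_{jn+n-1}$, each of size $cd/(\lambda+1)$. All the sizes add up to $d$, because $nkc+nBc/(\lambda+1)=1$. Each group is placed as in $(n,\lambda)$-GC, so worker-$i$ can compute the *coded result*

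$$\ell_{i,j}(t)\triangleq\sum_{l\in[i:i+\lambda]^*}\alpha_{i,l}\,g_{jn+l}(t).$$

*Mini-task assignment*: The following rule is Algorithm 2 of Krishnan et al. (2023), arranged by job.

> **Algorithm 1.** Mini-task of worker-$i$ in slot-$j$ of job-$t$
>
> 1. If $j<k$, assign $g_{ik+j}(t)$.
> 2. Else, if the master is missing a private result of worker-$i$ for job-$t$, assign the missing one of least index.
> 3. Else, assign $\ell_{i,j}(t)$, or nothing if $\lambda=n$.

A mini-task of either kind involves $cd$ data points, and each round is a slot of at most $k+B$ jobs. The load is therefore

$$L_{\text{M-SGC}}=(k+B)c=\begin{cases}\dfrac{(\lambda+1)(W-1+B)}{n\,(B+(W-1)(\lambda+1))},&\lambda<n,\\[3mm]\dfrac{W-1+B}{n(W-1)},&\lambda=n.\end{cases}\tag{2}$$

Since $c\le 1/(nk)$ and $B\le k$, this is at most $2/n$.

**Proposition 3.1** (Krishnan et al., 2023, Prop. 3.2). *Let $0\le\lambda\le n$ and $0<B<W$. With load (2) and delay $T=W-2+B$, the M-SGC scheme tolerates every pattern of the $(B,W,\lambda)$-bursty model and every pattern of the $(B,W+B-1,\lambda)$-arbitrary model.*

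**Remark 3.1** (Near-optimality). Krishnan et al. (2023) also show that, as $J\to\infty$, the load (2) is optimal for $\lambda\in\{n-1,n\}$, and is within $O(1/W)$ of optimal for fixed $n,B,\lambda$. Appendix A gives the argument for completeness.

## 4 Proof of Proposition 3.1

Fix job-$t$. Call a slot *bad* for a worker if the worker straggles in it, and *good* otherwise. For every straggler pattern,

> $(\star)$ each of the first $k$ good slots of worker-$i$ delivers a new private result, and (if $\lambda<n$) each later good slot $j$ delivers $\ell_{i,j}(t)$.

Indeed, while some private result is missing, Algorithm 1 assigns a missing one; in line 1 it is one that has never been attempted. Once none is missing, at least $k$ slots have passed, so line 3 applies.

*Computing the group sums* (needed only if $\lambda<n$): Let $j\in[k:T]$. In either model, at most $\lambda$ workers have a bad slot among the $W$ slots $[j-k:j]$. For every other worker, slot-$j$ is good and comes after $k$ good slots, so by $(\star)$ it delivers $\ell_{i,j}(t)$. The master thus has at least $n-\lambda$ coded results for group-$j$, and recovers the sum of its partial gradients.

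*Collecting the private results*: By $(\star)$, it suffices that at most $B$ of the $k+B$ slots are bad for each worker. In the arbitrary model, this is part of the definition. In the bursty model, let $a$ be the worker's first bad slot, if it has one. By (1), no slot in $[a+B:a+k]$ is bad, so every bad slot lies in one of the $B$ pairs

$$\{a+u,\ a+u+k\},\qquad u\in[0:B-1].$$

The members of a pair are at distance $k\in[B:W-1]$, so by (1) at most one of them is bad.

By the end of slot-$T$, the master therefore has all private results and all group sums. Their total is $g(t)$. $\qquad\blacksquare$

**Remark 4.1** (Comparison with the original proof). Krishnan et al. (2023, Appendix E) analyze the algorithm four times, once for each part of the data under each model. For the coded part under bursts, they trace the reattempts for the first two groups and treat the others by analogy. Here the algorithm enters only through $(\star)$, and all groups are handled together.

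For the private part under bursts, they read the bound $B$ from a figure showing two shapes, with parameters $x\in[1:B]$ and $y\in[0:W-1]$. The model as defined allows more patterns than such a list can contain. For $W=B+1$, any choice of one bad slot from each pair $\{u,u+B\}$, $u\in[0:B-1]$, satisfies (1). This gives $2^B$ patterns with $B$ bad slots, which exceeds $2BW$ once $B\ge7$. The pairing shows that their bound holds for all admissible patterns.

**Remark 4.2** (A larger class of patterns). The proof shows that M-SGC tolerates every pattern in which

- at most $\lambda$ distinct workers straggle in any $W$ consecutive rounds, and
- each worker straggles at most $B$ times in any $W-1+B$ consecutive rounds.

With the parameters of Sec. 3.2.1, let worker-0 straggle in round 1, worker-1 in rounds 1 and 3, and worker-2 in round 4. Both conditions hold. However, worker-1 violates the bursty model, and the three stragglers in rounds $[1:4]$ violate the arbitrary model.

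## 5 Conclusion

In M-SGC, a worker's first $W-1$ responses for a job are private results, and its later responses are coded. Thus $W-1$ responses in total complete its private work, and $W$ consecutive responses end in a coded result. Both straggler models guarantee the former for every worker, and the latter for $n-\lambda$ workers in every window. This accounts for the straggler tolerance of the scheme over its entire range of parameters.

## Appendix A: Near-optimality of the M-SGC scheme

This appendix is not needed for Proposition 3.1. The periodic patterns and the idea of counting work come from Theorems F.1 and F.2 of Krishnan et al. (2023). We count once over all $J+T$ rounds, which treats their cases together. As in that paper, no relations among the contributions of different data points or jobs are assumed.

Associate a pair $(P,b)$ with each model:

- $(W-1+B,\ B)$ for the $(B,W,\lambda)$-bursty model with $B<W$;
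- $(1,1)$ for the $(B,W,\lambda)$-bursty model with $B=W$;
- $(W',N)$ for the $(N,W',\lambda)$-arbitrary model.

We assume $b\lambda<nP$, since otherwise all workers may straggle forever.

**Theorem A.1.** *If a scheme with load $L$ and delay $T$ tolerates every pattern of the model, then*

$$L\ \ge\ \frac{J}{J+T}\,L^*,\qquad\text{where }L^*\triangleq\frac{P}{nP-b\lambda}.$$

*In particular, $L\ge L^*$ if $L$ and $T$ are fixed and $J\to\infty$.*

*Proof.* Divide the rounds into periods of length $P$, and let $\lambda$ fixed workers straggle in the first $b$ rounds of each period. This pattern is admissible. In the first case, two straggling rounds are at most $B-1$ or at least $W$ apart. In the second, condition (1) is vacuous. In the third, each of these workers straggles exactly $N$ times per window.

The straggling rounds come first in each period, so they make up at least a fraction $b/P$ of the $J+T$ rounds. Hence the master receives at most $(J+T)(n-b\lambda/P)$ responses. Each depends on at most $Ld$ pairs of a job and a data point, and all $Jd$ such pairs must be covered. Therefore $J\le L(J+T)(n-b\lambda/P)$. $\qquad\blacksquare$

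Both models in Proposition 3.1 have $(P,b)=(W-1+B,B)$. For $\lambda=n$, the load (2) equals $L^*$. For $\lambda<n$, substitution gives

$$\frac1{L^*}-\frac1{L_{\text{M-SGC}}}=\frac{B\,\lambda\,(n-\lambda-1)}{(\lambda+1)(W-1+B)},$$

which vanishes for $\lambda\in\{0,n-1\}$. Since $L^*\le L_{\text{M-SGC}}\le 2/n$, it also follows that $L_{\text{M-SGC}}-L^*=O(1/W)$ for fixed $n$, $B$ and $\lambda$.
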